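# Hidden Memory: Near-Perfect Learning from a Strategic Sender with Nine States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with finitely many memory states learns from a biased, fully rational sender who decides when to stop a stream of signals. Liu and Miao (2026) solve this problem when the sender sees the receiver's memory state. For each memory size, the probability of error is then bounded away from zero. They leave open the case in which she sees only the signals. We show that in this case nine states make the error arbitrarily small, for every prior, every informative signal structure, and every best response of the sender. A strategic sender is therefore more useful than a non-strategic source of the same signals. The protocol induces her to wait for a rare pattern that acts as a clock, and it expires long before she can expect to find misleading evidence. With $K$ states of nature, $5K+4$ memory states approximate every decision rule that protocols of unrestricted size can approximate.

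## 1 Introduction

An agency that evaluates evidence is often less sophisticated than the party supplying it. It may still have one advantage: even when its procedures and the evidence are public, the current state of its deliberations need not be. How much is this privacy worth? Can it make up for a shortage of memory?

We study these questions in the model of Liu and Miao (2026). A receiver wants to match a binary state of nature and commits to an automaton with $m$ memory states. A sender knows the state of nature and always wants the same action. She cannot alter or hide signals, and her only choice is when to stop them.

Liu and Miao assume that the sender observes the memory state. They show that the receiver may then restrict attention to *parsimonious* protocols, which record the decision in one of two absorbing states. His optimal payoff is that of Hellman and Cover (1970) for non-strategic learning with $m-1$ states. For a sender who observes only the signals, their Section 7 gives this payoff as a lower bound and leaves the value undetermined.

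Our main result is that **this value equals one for every $m\ge 9$**. Suppose, for instance, that the prior is uniform and each binary signal is correct with probability $0.51$. Nine observable states yield an accuracy of about $0.57$, and an accuracy of $0.99$ requires 117 of them. Nine hidden states yield any accuracy below one. The price is a very long wait, which is costless in this model.

The receiver achieves this by borrowing the sender's ability to keep time. Long runs of identical signals act as commands that start and finish a statistical test. The sender cannot issue these commands, but she can wait until chance produces them in a useful order. The protocol also shuts down at a tiny constant rate. This rate leaves her enough time to find the commands and too little to find evidence that would fool the test.

The idea that a clock can replace memory is due to Cover (1969), who showed that four states with time-varying transitions give vanishing error. Koplowitz (1975) reduced the number to three. A known sample size also helps (Cover, Freedman and Hellman, 1976). Without a clock, the long-run error has a positive floor (Hellman and Cover, 1970). The same is true with random termination (Wilson, 2014) and with adversarially chosen signal distributions (Managoli and Prabhakaran, 2026). Our protocols are time-invariant, and the only party who can count periods is biased.

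Our test is a repeated race between two exponentially unlikely events, a device due to Freivalds (1981). The closest version is the automaton of Gimbert and Oualhadj (2010), which some inputs drive to near-certain acceptance exactly when a parameter exceeds one half; see also Fijalkow et al. (2015, Figure 1). The power of private randomization for finite-state verifiers is known from Condon and Lipton (1989) and Dwork and Stockmeyer (1992). In all of this work, commands arrive on an input tape or from a prover who can send messages. Our contribution is to extract the commands from the i.i.d. evidence itself, through a single stopping decision, while denying the sender control over the evidence.

## 2 Model

### 2.1 Basic Setup

The state of nature is $\theta\in\Theta=\{H,L\}$, with $\Pr(\theta=H)=p\in(0,1)$. Only the sender (she) knows it. The receiver (he) chooses $H$ or $L$ and earns 1 for a match and 0 otherwise. The sender earns 1 from action $H$ and 0 from action $L$. Conditional on $\theta$, signals $s_0,s_1,\dots$ are i.i.d. with full-support distribution $\pi^\theta$ on a finite set $S$, and $\pi^H\ne\pi^L$.

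The receiver publicly commits to a **protocol** $\Pi=(f,g,a)$ on a finite set $M$ of memory states. It consists of a transition function $f:M\times S\to\Delta(M)$, an initial distribution $g$, and an action rule $a:M\to[0,1]$.

In period $t$, the sender either stops or generates $s_t$, in which case $m_{t+1}$ is drawn from $f(m_t,s_t)$. The game ends when she stops or when the memory state is absorbing. Action $H$ is then taken with probability $a(m_t)$. Endless play gives both players zero, and neither discounts.

We use the *signal-history-only* information structure of Liu and Miao (2026, Section 7). The sender knows $\Pi$, $\theta$ and all past signals, but does not see the memory state. Her strategy is a stopping probability
$$\sigma:\Big(\bigcup_{t\ge0}S^t\Big)\times\Theta\to[0,1].$$
It is convenient to let the signals and the memory process run forever. A strategy then defines a stopping time $\tau$ that depends only on the signals and on the sender's own randomization.

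### 2.2 Expected Payoffs

Let $\operatorname{br}(\Pi)$ be the set of sender best responses and $U^R(\Pi,\sigma)$ the receiver's payoff. Let $z^\theta(\Pi)$ be the supremum, over strategies, of the probability of action $H$ given $\theta$. Every best response attains $z^\theta(\Pi)$ for both $\theta$. Hence, for $\sigma\in\operatorname{br}(\Pi)$,
$$U^R(\Pi,\sigma)\le p\,z^H(\Pi)+(1-p)\big(1-z^L(\Pi)\big),\tag{1}$$
with equality if the game ends almost surely. The receiver's optimistic and pessimistic values are
$$\overline W_m=\sup_\Pi\sup_{\sigma\in\operatorname{br}(\Pi)}U^R(\Pi,\sigma),\qquad \underline W_m=\sup_\Pi\inf_{\sigma\in\operatorname{br}(\Pi)}U^R(\Pi,\sigma),$$
where $\Pi$ ranges over protocols that have at most $m$ states and admit a best response.

For comparison, put $\bar p=\max\{p,1-p\}$, $\kappa=\bar p/(1-\bar p)$, and
$$\gamma=\max_{s}\frac{\pi^H(s)}{\pi^L(s)}\Big/\min_{s}\frac{\pi^H(s)}{\pi^L(s)}.$$
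By Theorems 1 and 2 of Liu and Miao (2026), the value with $m\ge2$ *observable* states is
$$V_m=\begin{cases}\bar p+(1-\bar p)\dfrac{(\gamma^{(m-2)/2}-\sqrt\kappa)^2}{\gamma^{m-2}-1}&\text{if }\gamma^{m-2}>\kappa,\\[2mm] \bar p&\text{otherwise.}\end{cases}\tag{2}$$
The non-strategic value with $m$ states is $V_{m+1}$. All of these numbers are less than one.

## 3 Examples

Consider the symmetric binary case: $p=\frac12$, $S=\{h,l\}$, and $\pi^H(h)=\pi^L(l)=q>\frac12$.

Privacy already matters with two states. Start in state 1, with $a(1)=0$ and $a(2)=1$. Let $h$ swap the states and let $l$ draw a new state uniformly. If the first signal is $h$, the sender stops and obtains 1. Otherwise the state is uniform from her perspective forever, and she obtains $\frac12$. By (1), the receiver earns $\frac12+\frac{2q-1}{4}$, whereas $V_2=\frac12$.

Figure 1 shows the protocol behind the main result. Its parameters are a large number $n$ and a small weight $w$.

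```
                   l: αw          h: α          h: α
                 +--------> T+ --------> T+' --------> A
      l: α       |
 I --------> I' -+
                 | l: α(1-w)      h: α          h: α
                 +--------> T- --------> T-' --------> B
```
*Figure 1. Forward transitions, with $\alpha=n^{-6}$. A primed state falls back to its unprimed partner on the opposite signal. The ninth state, $D$, is absorbing. Only $A$ prescribes action $H$.*

Three kinds of transitions are not drawn.

- **Dropout.** The upper lane returns to $I$ with probability $n^{-9}$ after each $l$. The lower lane does so with probability $n^{-9}/2$ after every signal.
- **Reset.** Every state other than $D$ returns to $I$ with probability $n^{-10}$.
- **Closure.** Every state moves to $D$ with probability $\exp(-n^8)$.

A run of $n^7$ signals $l$ almost certainly moves the receiver from $I$ into a lane. A similar run of $h$ moves him from a lane to its verdict, $A$ or $B$. Ordinary data cause these moves only at a rate of order $n^{-12}$, because two unlikely steps must occur within one run. (A similar filter underlies kinetic proofreading in biology; see McKeithan, 1995.)

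Suppose the two runs are separated by a long stretch of ordinary data. Under $H$, the upper lane is far more likely than the lower one to last through the stretch. Repeating the pattern many times therefore leads to $A$, even though $w$ is small. Under $L$, the lower lane lasts longer, so no spacing of the runs helps.

Three scales now decide the outcome. The required pattern of runs has probability $\exp(-o(n^8))$. Data that substantially favor the wrong lane have probability $\exp(-\Omega(n^9))$. The protocol lives for about $\exp(n^8)$ periods, so the sender will find the first and will not find the second.

| Feature | Hellman–Cover | Liu–Miao | This paper |
|---|---|---|---|
| Sender | None | Sees the memory | Sees only signals |
| Value for $m\ge9$ | $V_{m+1}<1$ | $V_m<1$ | $1$ |
| State prescribing $H$ | Recurrent | Absorbing | Transient |
| Role of absorption | None | Records the decision | Limits the sender's search |

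*Table 1. Comparison of the three environments.*

## 4 Structure of Optimal Protocols

### 4.1 Optimality of Race Protocols

We allow any number of lanes, since Section 5 needs more than two. Fix a signal $h\in S$. Call it *high* and call every other signal *low*.

**Definition 1.** A **race protocol** is specified by an integer $k\ge2$ and a finite set $J$ of at least two *lanes*. Lane $j$ has a penalty $c_j:S\to[0,1]$, a weight $w_j>0$, and a verdict state $v(j)$. The weights sum to one, and lanes may share a verdict state. Put
$$n=4^k,\qquad \alpha=n^{-6},\qquad\lambda=n^{-9},\qquad\rho=n^{-10},\qquad\delta=\exp(-n^8).$$
The memory states are $I$, $I'$, $D$, the verdict states, and two states $T_j,T_j'$ in each lane $j$. The initial state is $I$, and $D$ is absorbing. From any other state, signal $s$ acts as follows.

1. With probability $\delta$, move to $D$.
2. Otherwise, with probability $\rho$, move to $I$.
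3. Otherwise, if the state is in lane $j$, move to $I$ with probability $\lambda c_j(s)$.
4. Otherwise, follow the table, staying put with any remaining probability.

| State | Low signal | High signal |
|---|---|---|
| $I$ | to $I'$ with probability $\alpha$ | stay |
| $I'$ | to each $T_j$ with probability $\alpha w_j$ | to $I$ |
| $T_j$ | stay | to $T_j'$ with probability $\alpha$ |
| $T_j'$ | to $T_j$ | to $v(j)$ with probability $\alpha$ |
| verdict | stay | stay |

Proofs not given in the text appear in the appendix.

**Lemma 1.** *Under a race protocol, the expected number of signals generated is at most $1/\delta$ for every strategy, and a best response exists. Every best response gives the receiver the same payoff $U^R(\Pi)$, equal to the right side of (1).*

Given a *score* $\psi:S\to[-1,1]$, let $\Pi_k^\psi$ be the race protocol with lanes $+$ and $-$, where
$$c_+=\frac{1-\psi}2,\qquad c_-=\frac12,\qquad w_+=\frac1k,\qquad v(+)=A,\qquad v(-)=B.$$
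It prescribes $H$ at $A$ and $L$ elsewhere, and it has nine states.

**Theorem 1.** *Fix a score $\psi$. For every full-support signal distribution $\pi^\theta$,*
$$\lim_{k\to\infty}z^\theta(\Pi_k^\psi)=\begin{cases}1&\text{if }\sum_s\pi^\theta(s)\psi(s)>0,\\0&\text{if }\sum_s\pi^\theta(s)\psi(s)<0.\end{cases}$$

The designer thus needs neither the prior nor the exact signal distributions. It is enough to know a score whose mean has different signs under $H$ and $L$.

The proof has two parts, which bound what the sender can obtain from above and from below. In both, we fix $\theta$, write $\pi=\pi^\theta$, and let $\bar c_j=\sum_s\pi(s)c_j(s)$ be the mean penalty of lane $j$.

### 4.2 Deterring a False Verdict

**Proposition 1.** *Suppose no other lane shares the verdict of lane $i$, and $\Delta:=\bar c_i-\bar c_j>0$ for some lane $j$. If $\lambda\le\Delta/2$, then under every sender strategy,*
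$$\Pr\big(\text{the game ends in }v(i)\big)\le e\,\frac{w_i}{w_j}+\exp(n^8-\Delta n^9).$$

The argument has three steps.

1. Every memory path to $v(i)$ has a twin that uses lane $j$ at the same dates. Their probabilities differ only through the weights and the dropout factors.
2. The probability of $v(i)$ given the signals is therefore at most $e\,w_i/w_j$, unless some interval of signals favors lane $i$ by a total penalty of order $1/\lambda$.
3. Such an interval starts at a given date with probability at most $e^{-\Delta/\lambda}$. The protocol lives for $1/\delta$ periods on average.

Privacy is essential here. A sender who saw the memory would simply wait for one of its rare visits to $v(i)$.

### 4.3 Reaching the True Verdict

**Proposition 2.** *Suppose $\Delta:=\min_{j\ne i}\bar c_j-\bar c_i>0$. There are constants $C$ and $k_0$, independent of the weights, such that for every $k\ge k_0$ the sender has a strategy with*
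$$\Pr\big(\text{the game ends in }v(i)\big)\ge1-Ce^{-\Delta k/2}-\exp\big(-w_ie^{\Delta k/2-1}\big).$$

The sender waits for a window that begins with a long stretch of ordinary data, during which a reset clears the memory. The window continues with $R$ rounds, each consisting of a low run, $k/\lambda$ ordinary signals, and a high run. Lane $j$ lasts through a round with probability about $e^{-k\bar c_j}$. We choose $R$ so that lane $i$ is very likely to be drawn and to last in some round, while no other lane is likely to last in any.

*Proof of Theorem 1.* We have $\bar c_--\bar c_+=\frac12\sum_s\pi(s)\psi(s)$. If this is positive, apply Proposition 2 to lane $+$, with $w_+=1/k$. If it is negative, apply Proposition 1 to $i=+$ and $j=-$, with $w_+/w_-=1/(k-1)$. ∎

## 5 Payoff Characterization

**Theorem 2.** *Fix any prior $p\in(0,1)$ and any full-support $\pi^H\ne\pi^L$. The following statements hold.*

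*(i) For every $m\ge9$, $\ \underline W_m=\overline W_m=1$.*

*(ii) No protocol gives the receiver payoff 1 under a best response.*

*(iii) There is a constant $C$, depending only on $\pi^H$ and $\pi^L$, with the following property. For every $\varepsilon\in(0,\frac12)$, some nine-state protocol gives the receiver at least $1-\varepsilon$ under every best response, and has expected duration at most $\exp(\varepsilon^{-C})$.*

With observable memory, the sender's bias costs the receiver one state. Comparing Theorem 2 with (2) shows that privacy turns this cost into a gain.

**Corollary 1 (The value of privacy).** *For every $m\geq 2$, some protocol with nine hidden states earns strictly more than $V_{m+1}$. It therefore outperforms both the observable-memory optimum and the non-strategic optimum with $m$ states.*

The result extends beyond binary problems. Let $\Theta$ have $K\ge2$ elements, with a full-support prior and distinct full-support signal distributions. Let $Y$ be a finite action set, so that $a:M\to\Delta(Y)$. In state $\theta$, the sender has a nonconstant utility $u_\theta:Y\to[0,1]$, extended linearly to lotteries.

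Call a decision rule $\varphi:\Theta\to\Delta(Y)$ *attained* by a sequence of protocols if two conditions hold. First, each protocol has a best response. Second, for every selection of best responses and all $\theta$ and $y$, the probability of action $y$ given $\theta$ converges to $\varphi(\theta)(y)$.

**Theorem 3.** *The following are equivalent.*

*(i) The rule $\varphi$ is attained by a sequence of protocols with $5K+4$ states.*

*(ii) The rule $\varphi$ is attained by a sequence of protocols of unrestricted sizes.*

*(iii) There is a lottery $d\in\Delta(Y)$ with $u_\theta(\varphi(\theta))\ge u_\theta(d)$ for all $\theta$.*

If some action is worst for the sender in every state of nature, condition (iii) holds for every $\varphi$. The receiver can then approach his full-information payoff, whatever his preferences. The number of states is optimal up to a constant factor. Indeed, a rule prescribing $K$ distinct pure actions needs at least $K$ states, since each of these actions must have probability above $\frac12$ at some memory state.

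## 6 Implications for Belief Updating and Behavior

Liu and Miao derive information disengagement and persistent polarization from the optimality of parsimonious protocols. These protocols earn at most $V_m$ whether or not memory is hidden, so they are bounded away from the optimum here. Both predictions change.

**Corollary 2.** *Fix $m\ge9$ in the binary model. Consider any sequence of $m$-state protocols and best responses along which the receiver's payoff tends to its optimal value.*

*(i) Conditional on $H$, the probability that the game ends in an absorbing state tends to zero.*

*(ii) Conditional on either $\theta$, two independent copies of the protocol that face the same signals and the same stopping time $\tau$ disagree with probability tending to zero.*

A receiver who correctly grants the sender's request is thus still open to evidence when he does so. It is the sender who ends the exchange.

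## 7 Discussion of Assumptions

**Leaks.** The privacy requirement is demanding. Any fixed rate of leakage restores a positive error floor.

**Proposition 3.** *Suppose that at the start of each period the sender is shown the current memory state with probability $\eta>0$, independently of everything else. Under any protocol with $m\ge2$ states and any best response, the receiver's payoff is at most*
$$1-\min\{p,\ (1-p)\,\eta\,\gamma^{-(m-2)}\}.$$

**The Number of States.** We do not determine the value for $2\le m\le8$, and we do not know whether nine is the smallest sufficient number. At least three states are needed.

**Proposition 4.** $\overline W_2\le1-\min\{p,(1-p)/2\}$.

**Discounting.** Accuracy survives slight impatience of the sender. For fixed $k$, the strategy in Proposition 2 stops almost surely, so a sufficiently patient sender secures nearly the same payoff from it. Her probability of obtaining $H$ is at least her discounted payoff, and Proposition 1 applies to all strategies. The patience required is extreme, however. We do not know whether the delay in Theorem 2(iii) can be substantially reduced.

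# Appendix: Omitted Proofs

## A Proof of Lemma 1

Each signal closes the protocol with probability $\delta$. The probability that more than $t$ signals are generated is therefore at most $(1-\delta)^t$, which gives the bound on duration.

The sender's expected payoff from plays that end by period $t$ is a polynomial in finitely many coordinates of $\sigma$. These polynomials converge uniformly to her total payoff. Her payoff is thus continuous on the strategy space, which is compact in the product topology, so a best response exists. This argument also applies in the setting of Theorem 3. Finally, the game ends almost surely, so (1) holds with equality. ∎

## B Proof of Proposition 1

For the unstopped memory process, let $x_t(y)=\Pr(m_t=y\mid s_0,\dots,s_{t-1})$. Given the signals, $\tau$ is independent of the memory process. Therefore
$$\Pr\big(\text{the game ends in }v(i)\big)=\mathbb E\big[\mathbf 1_{\{\tau<\infty\}}\,x_\tau(v(i))\big]\le\mathbb E\Big[\sup_tx_t(v(i))\Big].\tag{3}$$

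**Step 1: Pairing paths.** Fix the signals and a path $(m_0,\dots,m_t)$ of positive probability with $m_t=v(i)$. The state $v(i)$ can be entered only from $T_i'$, and lane $i$ can be entered only from $I'$. Hence there are unique dates $1\le t_1\le t_2<t$ with
$$m_{t_1-1}=I',\qquad m_{t_1},\dots,m_{t_2}\in\{T_i,T_i'\},\qquad m_{t_2+1}=\dots=m_t=v(i).$$
Define the twin path by replacing $T_i,T_i',v(i)$ with $T_j,T_j',v(j)$ from date $t_1$ onward. This map is injective, because $t_1-1$ is the twin's last visit to $I'$.

Compare the transition probabilities of the path with those of its twin. In period $t_1-1$, their ratio is $w_i/w_j$. In each period $\ell\in\{t_1,\dots,t_2\}$, it is
$$r(s_\ell):=\frac{1-\lambda c_i(s_\ell)}{1-\lambda c_j(s_\ell)},$$
since closure, reset and the table treat the two lanes alike. In every other period, it is 1. Summing over paths and using $x_t(v(j))\le1$ gives
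$$x_t(v(i))\le\frac{w_i}{w_j}\max_{1\le t_1\le t_2<t}\ \prod_{\ell=t_1}^{t_2}r(s_\ell),\tag{4}$$
where an empty maximum is zero.

**Step 2: Misleading intervals.** We use the inequalities
$$-y-y^2\le\log(1-y)\le-y\qquad(0\le y\le\tfrac12).\tag{5}$$
They give $\log r(s)\le\lambda Z(s)$, where $Z(s)=c_j(s)-c_i(s)+\lambda$. The variable $Z(s_\ell)$ lies in an interval of length 2 and has mean $\lambda-\Delta\le-\Delta/2$.

Hoeffding's (1963) lemma states that $\mathbb Ee^{\beta X}\le\exp(\beta\,\mathbb EX+\beta^2b^2/8)$ when $X$ lies in an interval of length $b$. Taking $\beta=\Delta$ yields $\mathbb Ee^{\Delta Z(s_\ell)}\le1$. For fixed $t_1$, the process $\exp\big(\Delta\sum_{\ell=t_1}^{t_2}Z(s_\ell)\big)$ is therefore a nonnegative supermartingale in $t_2$. By the maximal inequality, the event
$$E_{t_1}=\Big\{\sum_{\ell=t_1}^{t_2}Z(s_\ell)>1/\lambda\ \text{ for some }t_2\ge t_1\Big\}$$
has probability at most $e^{-\Delta/\lambda}$.

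**Step 3: Closure.** If no $E_{t_1}$ with $t_1\le t$ occurs, then (4) gives $x_t(v(i))\le e\,w_i/w_j$. If some such $E_{t_1}$ occurs, we use instead
$$x_t(v(i))\le1-x_t(D)=(1-\delta)^t\le(1-\delta)^{t_1}.$$
Together these give
$$\sup_tx_t(v(i))\le e\,\frac{w_i}{w_j}+\sum_{t_1\ge1}(1-\delta)^{t_1}\mathbf 1_{E_{t_1}}.$$
The sum has expectation at most $\delta^{-1}e^{-\Delta/\lambda}=\exp(n^8-\Delta n^9)$. Now apply (3). ∎

## C Proof of Proposition 2

Put
$$\pi_0=\min\{\pi(h),1-\pi(h)\},\qquad\zeta=e^{-\Delta k/2},\qquad R=\big\lceil e^{(\bar c_i+\Delta/2)k}\big\rceil.$$
Since $\bar c_i+\Delta\le1$ and $ke^k\le4^k$, we have
$$Rk\le2\zeta n\qquad\text{and}\qquad1/n\le\zeta.\tag{6}$$
Take $k$ large enough that $\zeta\le\frac12$ and $6\zeta\log(1/\pi_0)\le\frac12$. Constants in $O(\cdot)$ do not depend on $k$ or on the weights.

We generate the receiver's transitions from independent variables, drawn in every period whatever the state:

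- a *closure*, a *reset* and an *advance*, occurring with probabilities $\delta$, $\rho$ and $\alpha$;
- a *lane draw* with distribution $(w_j)$;
- a uniform variable $U_t\in(0,1)$.

A dropout from lane $j$ occurs when $U_t<\lambda c_j(s_t)$. The random moves in the table occur when there is an advance, and a move from $I'$ into a lane follows that period's lane draw.

### C.1 The Sender's Strategy

Divide time into consecutive windows of equal length. Each window consists of a *lead-in* of $n^{11}$ unrestricted periods followed by $R$ *rounds*. Each round consists, in order, of:

1. one period prescribed to be high;
2. an *opening run* of $n^7$ periods prescribed to be low;
3. a *test* of $k/\lambda=kn^9$ unrestricted periods;
4. a *closing run* of $n^7$ periods prescribed to be high.

A window *matches* if its signals meet every prescription. The sender stops at the end of the first matching window.

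By (6), the rounds of a window take at most $2Rkn^9\le4\zeta n^{10}$ periods, so the window has length at most $2n^{11}$. At most $3Rn^7\le6\zeta n^8$ of its periods are prescribed. Windows thus match independently, each with probability at least $\pi_0^{6\zeta n^8}\ge e^{-n^8/2}$. Closures are independent of $\tau$, so
$$\Pr(\text{a closure occurs before }\tau)\le\delta\,\mathbb E\tau\le2n^{11}e^{-n^8/2}=O(\zeta).\tag{7}$$

### C.2 Exceptional Events

The windows, including the receiver's random variables, are i.i.d. The first matching window therefore has the law of a single window conditioned on matching. Under this law, the unrestricted signals are still i.i.d. with distribution $\pi$. The receiver's variables keep their original laws and remain independent of the signals. Everything below refers to this window.

Say that lane $j$ *survives* a round if $U_t\ge\lambda c_j(s_t)$ throughout that round's test. This event is defined whether or not the receiver is in lane $j$, and it has probability $(1-\lambda\bar c_j)^{k/\lambda}$.

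The *selected lane* of a round is the lane draw at the second advance of its opening run. If there is no second advance, use the draw in the run's last period. A round is *successful* if lane $i$ is selected and survives.

We bound the probabilities of seven events.

**(a)** *There is no reset in the lead-in.* The probability is $(1-\rho)^{n^{11}}\le e^{-n}$.

**(b)** *There is a reset during the rounds.* The probability is at most $4\zeta n^{10}\rho=4\zeta$.

**(c)** *Advances occur in two periods $t'<t$, both in the lead-in or both in the same test, and $s_{t'},\dots,s_t$ are all high or all low.* A union bound over $t'$ and $d=t-t'$ gives at most
$$2n^{11}\alpha^2\sum_{d\ge1}2(1-\pi_0)^{d+1}\le\frac4{\pi_0n}.$$

**(d)** *Some opening or closing run contains fewer than two advances.* For one run, the probability is $(1-\alpha)^{n^7}+n(1-\alpha)^{n^7-1}\le(1+2n)e^{-n}$. There are $2R\le2n$ runs.

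**(e)** *We have $U_t<\lambda$ in some prescribed period.* The probability is at most $6\zeta n^8\lambda=6\zeta/n$.

**(f)** *Some lane $j\ne i$ survives some round.* The probability is at most $|J|\,R\,e^{-(\bar c_i+\Delta)k}\le2|J|\zeta$.

**(g)** *No round is successful.* The selected lane has distribution $(w_j)$ and is independent of the test. Different rounds use disjoint periods. By (5) and $k\lambda\le1$, the rounds therefore succeed independently, each with probability
$$w_i(1-\lambda\bar c_i)^{k/\lambda}\ge w_ie^{-k\bar c_i-1}.$$
The probability of (g) is at most $\exp(-Rw_ie^{-k\bar c_i-1})\le\exp(-w_ie^{\Delta k/2-1})$.

By (6), events (a)–(f) have total probability $O(\zeta)$.

### C.3 The Memory Path

Suppose that no closure occurs before $\tau$ and that none of (a)–(g) occurs. We show that $m_\tau=v(i)$.

Passing from $I$ into a lane requires two advances joined by low signals only. Passing from $T_j$ to $v(j)$ requires two advances joined by high signals only. Since (c) fails, neither passage can take place within the lead-in or within a test.

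Since (a) fails, the memory is reset to $I$ during the lead-in, whatever its earlier state. It therefore ends the lead-in in $\{I,I'\}$. Since (b) fails, there are no later resets. Since (e) fails, there are no dropouts in prescribed periods.

Consider a round that begins in $\{I,I'\}$, and let $j$ be its selected lane. The first, high signal puts the memory in $I$. The opening run has two advances because (d) fails. They take the memory to $I'$ and then to $T_j$, where it stays until the test begins. There are now two cases.

- If lane $j$ survives, the memory ends the test in $\{T_j,T_j'\}$. The closing run takes it to $v(j)$, where it remains until $\tau$.
- If lane $j$ does not survive, the memory drops to $I$ and ends the test in $\{I,I'\}$. The closing run leaves it in $I$.

Since (f) fails, the first case can arise only for $j=i$. Since (g) fails, it arises no later than the first successful round. Thus $m_\tau=v(i)$. Adding (7) to the bounds in Section C.2 completes the proof. ∎

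## D Proof of Theorem 2

Choose $h$ with $\pi^H(h)>\pi^L(h)$, and put
$$\psi(s)=\mathbf 1_{\{s=h\}}-\frac{\pi^H(h)+\pi^L(h)}2,\qquad\Delta=\frac{\pi^H(h)-\pi^L(h)}4.$$
The mean of $\psi$ is $2\Delta$ under $H$ and $-2\Delta$ under $L$.

*(i)* Theorem 1 and Lemma 1 give $U^R(\Pi_k^\psi)\to1$. Hence $1\le\underline W_m\le\overline W_m\le1$ for $m\ge9$.

*(ii)* By (1), payoff 1 requires $z^H=1$ and $z^L=0$. If $z^H>0$, some strategy yields action $H$ with positive probability after some finite signal history. By full support, the same strategy does so under $L$. Thus $z^L>0$.

*(iii)* Modify $\Pi_k^\psi$ by taking $w_+=e^{-\Delta k/4}$ and $w_-=1-w_+$. For large $k$, Propositions 1 and 2 give
$$z^L\le\frac{e\,w_+}{1-w_+}+\exp(n^8-\Delta n^9),\qquad1-z^H\le O(e^{-\Delta k/2})+\exp(-e^{\Delta k/4-1}).$$
Both bounds are $O(e^{-\Delta k/4})$. They are therefore at most $\varepsilon$ for some $k\le(4/\Delta)\log(1/\varepsilon)+O(1)$. By Lemma 1, the receiver earns at least $1-\varepsilon$, and the expected duration is at most $\exp(4^{8k})\le\exp(\varepsilon^{-C})$ for a suitable $C$. ∎

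## E Proof of Theorem 3

Clearly (i) implies (ii).

**(ii) implies (iii).** By stopping in period 0, the sender obtains the lottery $\sum_{i\in M}g(i)a(i)$, which does not depend on $\theta$. Along a subsequence of the protocols, these lotteries converge to some $d$. Her best-response payoff in state $\theta$ converges to $u_\theta(\varphi(\theta))$. Hence $u_\theta(\varphi(\theta))\ge u_\theta(d)$.

**(iii) implies (i).** Assume first that $G_\theta:=u_\theta(\varphi(\theta))-u_\theta(d)>0$ for every $\theta$. We use the quadratic score of Brier (1950). Let
$$b_\theta(s)=\frac14\sum_{s'\in S}\big(\mathbf 1_{\{s'=s\}}-\pi^\theta(s')\big)^2\in[0,\tfrac12],\qquad\mu=\frac18\min_{\theta\ne\theta'}\|\pi^\theta-\pi^{\theta'}\|_2^2\in(0,\tfrac14].$$
Expanding the squares gives, for $\theta'\ne\theta$,
$$\sum_s\pi^\theta(s)\big(b_{\theta'}(s)-b_\theta(s)\big)=\tfrac14\|\pi^\theta-\pi^{\theta'}\|_2^2\ge2\mu.\tag{8}$$

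Build a race protocol with two lanes for each $\theta$:

| Lane | Penalty | Weight | Verdict |
|---|---|---|---|
| $(\theta,+)$ | $b_\theta$ | $1/(Kk)$ | $A_\theta$ |
| $(\theta,-)$ | $b_\theta+\mu$ | $(k-1)/(Kk)$ | $B$ |

It has $3+4K+(K+1)=5K+4$ states. Prescribe $\varphi(\theta)$ at $A_\theta$ and $d$ at every remaining state.

Fix the true state $\theta$. By (8), for each $\theta'\neq\theta$, the mean penalty of lane $(\theta',+)$ exceeds that of $(\theta,-)$ by at least $\mu$. Also, lane $(\theta,+)$ has the lowest mean penalty, with margin $\mu$. Propositions 1 and 2 therefore give numbers $\varepsilon_k\to0$ with two properties:

- every strategy ends in $\{A_{\theta'}:\theta'\ne\theta\}$ with probability at most $\varepsilon_k$;
- some strategy ends in $A_\theta$ with probability at least $1-\varepsilon_k$.

A strategy that ends in $A_\theta$ with probability $P$ thus has a payoff within $\varepsilon_k$ of $u_\theta(d)+PG_\theta$. Best responses exist by Appendix A, and each of them must satisfy
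$$P\ge1-\varepsilon_k-2\varepsilon_k/G_\theta.$$
The action distribution therefore converges to $\varphi(\theta)$, uniformly over best responses.

Now suppose that the inequalities in (iii) are only weak. Let $y_\theta$ maximize $u_\theta$, and let $d_0$ be uniform on $Y$. For $\beta\in(0,1)$, define the lotteries
$$\varphi_\beta(\theta)=(1-\beta)\varphi(\theta)+\beta y_\theta,\qquad d_\beta=(1-\beta)d+\beta d_0.$$
Each $u_\theta$ is nonconstant, so $u_\theta(\varphi_\beta(\theta))>u_\theta(d_\beta)$. By the strict case, some protocol with $5K+4$ states comes within $\beta$ of $\varphi_\beta$ under every best response. Let $\beta\to0$. ∎

## F Proofs of Corollary 2 and Propositions 3 and 4

Let $\hat z^\theta$ be the sender's value in state $\theta$ when she observes all signals and memory states. This is a finite Markov stopping problem. It has a pure stationary optimal strategy under which the game ends almost surely (Liu and Miao, 2026, Lemma B.1 and Section 7).

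The values $\hat z^\theta$ do not depend on the prior. At the prior $p'=1/(1+\gamma^{m-2})$, formula (2) gives $p'\hat z^H+(1-p')(1-\hat z^L)\le1-p'$. Hence every $m$-state protocol satisfies
$$\hat z^H\le\gamma^{m-2}\,\hat z^L.\tag{9}$$

*Proof of Corollary 2.* By Theorem 2, the probability of a correct decision tends to one under each $\theta$. Part (ii) follows by a union bound over the two copies.

For part (i), let $y^\theta$ be the probability of action $H$ given $\theta$ when the sender never stops. Then $y^L\le z^L\to0$. Modify the protocol by setting $a=0$ at every non-absorbing state. Never stopping is optimal in the modified protocol, so its observable-memory values are $y^H$ and $y^L$. By (9), $y^H\to0$.

Conditional on $H$, the game ends in an absorbing state with action $H$ with probability at most $y^H$. The probability that it ends with action $L$ also tends to zero. This proves (i). ∎

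*Proof of Proposition 3.* Let $z_\eta^\theta$ be the sender's value with leaks. Clearly $z_\eta^H\le\hat z^H$.

Let $\Sigma$ be the stopping set of a pure stationary optimal strategy under $L$ with observable memory, including all absorbing states. With leaks, the sender can stop the first time she is shown a state in $\Sigma$. Conditional on the path up to its first entry into $\Sigma$, the game then ends at that entry with probability at least $\eta$. Payoffs are nonnegative, so (9) gives
$$z_\eta^L\ge\eta\hat z^L\ge\eta\gamma^{-(m-2)}z_\eta^H.$$
As in (1), one minus the receiver's payoff is at least $p(1-z^H_\eta)+(1-p)\eta\gamma^{-(m-2)}z^H_\eta$. This is a convex combination of the two terms in the stated minimum. ∎

*Proof of Proposition 4.* Label the states so that $a(1)\le a(2)$. Let $x_t$ be the probability of state 2 given the signals in the unstopped process, and let $x^*$ be its supremum over all finite histories. Then $z^H\le a(1)+(a(2)-a(1))x^*$.

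Take any finite word of signals that carries $x_0$ to some value $y$, and let the sender stop as soon as $x_t\ge y/2$. We claim that she stops almost surely under $L$. This is immediate if $x_0\ge y/2$, so suppose otherwise.

By full support, the word eventually occurs. If she has not stopped when it begins, both $x_0$ and the current value lie in $[0,y/2)$. The word acts on $x$ by an affine map with slope in $[-1,1]$, so it carries the current value to at least $y/2$. This proves the claim.

Letting $y\to x^*$ gives $z^L\ge a(1)+(a(2)-a(1))x^*/2\ge z^H/2$. The bound now follows from (1), as in the previous proof. ∎
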